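# On the global convergence of Lanczos with refined restarts for internal eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restarted Lanczos for the eigenvalues of a real symmetric matrix that are nearest to a fixed target. The process is restarted with the refined Ritz vector, or with a $k$-dimensional extension of it, and takes $p\ge2$ new steps per cycle. We prove that, in exact arithmetic and for every starting vector, it finds the $k$ nearest eigenvalues among those present in that vector. The target may itself be an eigenvalue. We bound the number of cycles without assuming a gap between wanted and unwanted eigenvalues. For $k=1$ and short cycles with even $p$, the order of this bound is sharp. In contrast, restarting with one harmonic Ritz vector, chosen by harmonic or by product selection, can converge to a wrong eigenvector from an open set of starting vectors.

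**Key words.** refined Ritz; harmonic Rayleigh–Ritz; Lehmann intervals; restarted Lanczos; global convergence; interior eigenvalues

**AMS subject classification.** 65F15, 65F50

## 1 Introduction

Let $A$ be a large real symmetric matrix, and suppose that we want the solutions of
$$Ax=\lambda x$$
with $\lambda$ nearest to a target $\xi$. When memory is limited, a Krylov method has to be restarted, and everything that is not extracted from the search space is lost. The question is whether repeated extraction can lose the wanted eigenvector for good.

For extreme eigenvalues it cannot. Sorensen [16] proved that Lanczos with exact shifts converges to the wanted end of the spectrum; see also Aishima [1]. His argument uses the fact that all shifts lie on one side of the wanted eigenvalues. It can be applied to $(A-\xi I)^2$, but each basis vector then costs two matrix-vector products.

For interior eigenvalues it is customary to keep the Krylov spaces of $A$ and to change the extraction, either to harmonic Rayleigh–Ritz [12, 13] or to refined Rayleigh–Ritz [6, 7]. The error bounds for these methods [8, 9, 15, 17, 18] are useful once the search space is close to the eigenvector. They do not say that a restarted method will produce such a space. Aishima [2] gives conditions under which restarted harmonic Ritz pairs converge to eigenpairs. We know of no earlier theorem that guarantees, for either extraction, that the limit is the eigenpair *nearest to the target*. The difficulty is that the shifts now lie on both sides, so that a restart can damp the wanted component.

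Sleijpen and van den Eshof [15] compared the two extractions and warned that a restart with a badly selected harmonic Ritz vector can ruin the computation. They also showed that the refined Ritz vector is a harmonic Ritz vector whose Lehmann interval is centered at $\xi$. We take this relation as our starting point. It shows that refined restarts produce *nested* Lehmann intervals, and we prove that no eigenvalue can stay hidden inside them.

Section 2 defines the method. Each cycle retains $k$ vectors and adds $p\ge2$ new ones. It also yields a radius $\nu_j$ such that at least $k$ eigenvalues lie within distance $\nu_j$ of $\xi$. In Section 3 we derive three estimates for the polynomial that the restarts apply to the starting vector.

The main results are in Section 4. We count only distinct eigenvalues that are present in the starting vector, and scale so that $\|A-\xi I\|\le1$. We prove that $\nu_j$ tends to the distance from $\xi$ to the $k$th nearest eigenvalue, and that the retained spaces approach the corresponding invariant subspace. For $k=1$, let $d$ be that distance and let $c_1$ be the size of the wanted component of the unit starting vector. Then $\nu_j<d+\delta$ after
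$$O\Big(\Big(\frac1{\sqrt\Delta}+\frac1{p\Delta}\Big)\log\frac4{c_1\delta}+p\Big),\qquad \Delta\equiv\delta(d+\delta),$$
matrix-vector products, for any $0<\delta\le1$.

Section 5 shows that this order is attained when $p$ is even and $p^2\Delta$ is small. It also shows that two selection rules for harmonic Ritz vectors from [15] admit no such theorem.

Throughout, arithmetic is exact, the target is fixed, and norms are Euclidean.

## 2 The refined restart

Let $v_0$ be the unit starting vector. We restrict $A$ to the smallest invariant subspace that contains $v_0$, and assume that this subspace has dimension at least $k$. The eigenvalues $\lambda_i$ are then simple, and the unit eigenvectors satisfy $c_i\equiv|x_i^Tv_0|>0$. After shifting and scaling,
$$\xi=0,\qquad\|A\|\le1,\qquad d_1\le d_2\le\cdots\quad\text{where } d_i\equiv|\lambda_i|.$$

We write $\mathcal P_r$ for the real polynomials of degree at most $r$, and $\mathcal K_r(A,v)\equiv\{h(A)v:h\in\mathcal P_{r-1}\}$. The Chebyshev polynomial of degree $r$ is $T_r$. We fix $k\ge1$ and $p\ge2$, and put $m\equiv k+p$.

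### 2.1 Refined Ritz vectors and quadrature

In this subsection $v$ is a vector with $\dim\mathcal K_{m+1}(A,v)=m+1$, and $\mu(H)\equiv v^TH(A)v$. We call a nonzero $\Pi\in\mathcal P_{m+1}$ a *node polynomial* if $\mu(\Pi h)=0$ for all $h\in\mathcal P_{m-1}$. The following facts are classical [4, Chapter I].

**Lemma 2.1.** *A node polynomial $\Pi$ has degree $m$ or $m+1$. Its zeros are real and simple, and any one of them determines $\Pi$ up to a scalar. There are weights $w_y>0$ such that*
$$\mu(H)=\sum_{\Pi(y)=0}w_yH(y)+w_\infty H_{2m}\qquad(H\in\mathcal P_{2m}).\tag{1}$$
*Here $H_{2m}$ is the coefficient of $t^{2m}$ in $H$. We have $w_\infty>0$ if $\deg\Pi=m$, and $w_\infty=0$ otherwise.*

*Proof.* The node polynomials are the nonzero combinations of the monic Lanczos polynomials $\phi_m$ and $\phi_{m+1}$, which have no common zero. For $\Pi=\phi_m$, formula (1) is the Gauss rule, with $w_\infty=\mu(\phi_m^2)$.

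Otherwise $\Pi$ is a multiple of the characteristic polynomial of the Lanczos matrix of order $m+1$ with a modified last diagonal entry. This entry does not affect the moments up to order $2m$. The matrix is unreduced tridiagonal, so its spectral decomposition gives (1). ∎

Let the columns of $V$ be an orthonormal basis of $\mathcal V\equiv\mathcal K_m(A,v)$. Let $\nu$ be the $k$th smallest singular value of $AV$, and let $\hat u=g(A)v\in\mathcal V$, with $g\in\mathcal P_{m-1}$, be a corresponding vector:
$$(A^2-\nu^2I)\hat u\perp\mathcal V.\tag{2}$$
For $k=1$ this is the refined Ritz vector, which minimizes $\|Au\|/\|u\|$ over $\mathcal V$. The next lemma is a polynomial form of Lehmann's construction [11]; see also [14, Section 10.5].

**Lemma 2.2.** *The singular value $\nu$ is positive and simple. We have $g=qf$, where $q$ is monic of degree $k-1$ with simple zeros in $(-\nu,\nu)$. The factor $f$ has degree $p$ or $p-1$, and its zeros are real and lie outside $[-\nu,\nu]$.*

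*Proof.* Since $\mathcal V$ contains no eigenvector, $\nu>0$. By (2), $\Pi=(t^2-\nu^2)g$ is a node polynomial. It is determined by its zero $\nu$, so the singular value is simple. For $h\in\mathcal P_{m-1}$, formula (1) gives
$$\mu\big((t^2-\nu^2)h^2\big)=\sum_{g(y)=0}w_y(y^2-\nu^2)h(y)^2+w_\infty h_{m-1}^2.$$
The form on the left has $k-1$ negative eigenvalues. The linear functionals that occur on the right are independent. By Sylvester's law of inertia, exactly $k-1$ zeros of $g$ lie in $(-\nu,\nu)$. None equals $\pm\nu$, because the zeros of $\Pi$ are simple. ∎

### 2.2 The method

Cycle $j=1,2,\dots$ consists of the following steps.

1. Form $\mathcal V_j\equiv\mathcal K_m(A,v_{j-1})$.
2. Compute $\nu_j$, $q_j$ and $f_j$ as in Lemma 2.2.
3. Put $v_j\equiv f_j(A)v_{j-1}$ and retain $\mathcal U_j\equiv\mathcal K_k(A,v_j)$.

For $k=1$ this is simply a restart with the refined Ritz vector. For general $k$ it is an implicit restart [16] with the zeros of $f_j$ as shifts. Since $\mathcal U_j\subset\mathcal V_j$, every cycle after the first costs $p$ matrix-vector products. Normalization of $v_j$ has no influence, and we omit it.

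We put
$$R_j\equiv f_1\cdots f_j,\qquad \pi_j\equiv(t^2-\nu_j^2)q_j,\qquad \mu_j(H)\equiv v_j^TH(A)v_j,$$
with $R_0\equiv\pi_0\equiv1$. Thus $v_j=R_j(A)v_0$, and $\pi_jf_j$ is a node polynomial for $\mu_{j-1}$. The *nodes* of cycle $j$ are the zeros
$$-\nu_j=\theta_0<\theta_1<\dots<\theta_k=\nu_j$$
of $\pi_j$. Their dependence on $j$ is not shown.

For $i\ge1$, divide $\pi_jf_j$ by $(t-\theta_0)(t-\theta_i)$ and apply the quotient to $v_{j-1}$. The resulting vector $\tilde u_i$ satisfies $(A-\theta_iI)\tilde u_i\perp(A-\theta_0I)\mathcal V_j$. Hence $\mathcal U_j$ is spanned by $k$ harmonic Ritz vectors for the shift $-\nu_j$, with harmonic Ritz values $\theta_1,\dots,\theta_k$. For $k=1$ this is [15, Theorem 4.1].

**Lemma 2.3.** *Let $w_y$ be the weights in (1) for cycle $j$, and let $a_i\equiv w_{\theta_i}f_j(\theta_i)^2>0$. Then*
$$\mu_j(H)=\sum_{i=0}^ka_iH(\theta_i)\qquad(H\in\mathcal P_{2k}).\tag{3}$$
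*Moreover, $\|Au\|\le\nu_j\|u\|$ for $u\in\mathcal U_j$, and $1\ge\nu_1\ge\nu_2\ge\dots\ge d_k$. All zeros of $R_j$ are real and lie outside $[-\nu_j,\nu_j]$.*

*Proof.* Apply (1) to $Hf_j^2$. If $w_\infty>0$, then $\deg f_j=p-1$, so the last term vanishes in either case. This gives (3).

Taking $H=(\nu_j^2-t^2)h^2$ with $h\in\mathcal P_{k-1}$ gives the bound on $\mathcal U_j$. Since $\mathcal U_j\subset\mathcal V_{j+1}$, the minmax theorem for $A^2$ yields $\nu_{j+1}\le\nu_j$. It also yields $d_k\le\nu_j\le1$. The last statement now follows from Lemma 2.2. ∎

If $\dim\mathcal K_{m+1}(A,v_{j-1})\le m$, then $\mathcal V_j$ is invariant and the process stops. In that case $\mathcal V_j$ contains $x_1,\dots,x_k$, because $R_{j-1}(\lambda_i)\ne0$ for $i\le k$. The problem is then solved exactly. All estimates below concern cycles completed before such a stop.

The restriction $p\ge2$ is needed. Take $k=p=1$ and a vector $v_0$ whose odd moments vanish. Then $v_0$ and $Av_0$ are orthogonal and $A^2$-orthogonal, and $\|A^2v_0\|/\|Av_0\|\ge\|Av_0\|$. So the refined Ritz vector is $v_0$ again.

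## 3 Some properties of the accumulated filter

Monotonicity shows that $\nu_j$ has a limit, but it does not identify that limit. To do so we study $R_j$ near an eigenvalue $\lambda\in(-\nu_j,\nu_j)$ that is not close to a node.

We show that $|R_j(\pm\nu_j)|$ cannot be much smaller than $|R_j(\lambda)|$, whereas $|R_j(\lambda+\mathrm i\eta)|$ must be exponentially larger for suitable $\eta$. For a polynomial with only real zeros, all outside the interval, these two properties are incompatible.

### 3.1 The values at the nodes

**Lemma 3.1.** *In every cycle, $S_j\equiv\sum_{i=0}^ka_i/R_j(\theta_i)^2\le1$.*

*Proof.* For $j=1$ the sum is $\sum_iw_{\theta_i}\le\mu_0(1)=1$. Let $\theta_i'$ be the nodes of cycle $j+1$ and let $w_i'$ be their weights in (1). Then $S_{j+1}=\sum_iw_i'/R_j(\theta_i')^2$. It therefore suffices to prove
$$\sum_{i=0}^kw_i'F(\theta_i')\le\sum_{i=0}^ka_iF(\theta_i)\tag{4}$$
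for $F=R_j^{-2}$.

We first take $F(t)=e^{ct}$ with $c\ge0$, and use the interpolation argument behind the Posse–Markov–Stieltjes inequalities [4, Chapter I]. Let $H\in\mathcal P_{2k}$ interpolate $F$ twice at $\theta_0,\dots,\theta_{k-1}$ and once at $\theta_k$. The remainder $F-H$ is a nonnegative function times $(t-\theta_k)\prod_{i<k}(t-\theta_i)^2$. Hence $H\ge F>0$ on $(-\infty,\theta_k]$. On $[\theta_k,\infty)$ all terms in the Newton form of $H$ are nonnegative. Thus $H\ge0$ on $\mathbb R$.

Since $\theta_i'\in[\theta_0,\theta_k]$, formulas (1) and (3) give
$$\sum_iw_i'F(\theta_i')\le\sum_iw_i'H(\theta_i')\le\mu_j(H)=\sum_ia_iF(\theta_i).$$
By reflection, (4) also holds for $c<0$.

Now let $y$ be a zero of $R_j$. On $[\theta_0,\theta_k]$ the function $|y-t|$ is affine and positive, and
$$|y-t|^{-2}=\int_0^\infty se^{-s|y-t|}\,ds.$$
Multiplying these formulas expresses $R_j^{-2}$ on that interval as an integral of exponentials $e^{ct}$ with respect to a positive measure. Integration of (4) completes the proof. ∎

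### 3.2 The value at a complex point

Let $z$ be nonreal. We call $\gamma>0$ *admissible at $z$* if for every complex $\omega$ there is a real polynomial $Q\in\mathcal P_p$ with
$$Q(z)=\omega\qquad\text{and}\qquad\max_i|Q(\lambda_i)|\le\gamma|\omega|.$$

Following a restarted process through an auxiliary shifted system is a familiar device for matrix functions [5]. Here we use a conjugate pair of shifts.

**Lemma 3.2.** *If $\gamma$ is admissible at $z$, then*
$$N_j\equiv\frac{\|(A-zI)^{-1}\pi_j(A)v_j\|}{|\pi_j(z)R_j(z)|}\le\frac{\gamma^j}{|\operatorname{Im}z|}.$$

*Proof.* The case $j=0$ is clear. For $j\ge1$, choose $Q$ as above with $Q(z)\pi_{j-1}(z)=\pi_j(z)f_j(z)$. Both $Q\pi_{j-1}$ and $\pi_jf_j$ are real and lie in $\mathcal P_{m+1}$. Hence
$$Q\pi_{j-1}=\pi_jf_j+(t-z)(t-\bar z)h\qquad\text{with }h\in\mathcal P_{m-1}.$$
Square this identity, divide by $|t-z|^2$ and apply $\mu_{j-1}$. The cross term is $2\mu_{j-1}(\pi_jf_jh)=0$. Therefore
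$$\|(A-zI)^{-1}\pi_j(A)v_j\|\le\gamma\,|Q(z)|\,\|(A-zI)^{-1}\pi_{j-1}(A)v_{j-1}\|.$$
Division by $|\pi_j(z)R_j(z)|=|Q(z)\pi_{j-1}(z)R_{j-1}(z)|$ gives $N_j\le\gamma N_{j-1}$. ∎

**Lemma 3.3.** *Let $\lambda\in[-1,1]$ and $8/(p-1)\le\eta\le8$. Then $\gamma=e^{-(p-1)\eta/12}$ is admissible at $\lambda+\mathrm i\eta$.*

*Proof.* Write $\eta/2=\sinh\tau$. Concavity of $\operatorname{arsinh}$ and $\operatorname{arsinh}4>2$ give $\tau\ge\eta/4$, so $(p-1)\tau\ge2$.

The polynomials $T_p((t-\lambda)/2)$ and $T_{p-1}((t-\lambda)/2)$ are bounded by one on the spectrum. At $\lambda+\mathrm i\eta$, one of them is real and the other is purely imaginary. Both have modulus at least $\sinh((p-1)\tau)$ there. Hence $\sqrt2/\sinh((p-1)\tau)$ is admissible. Finally, $\sinh s\ge\sqrt2\,e^{s/3}$ for $s\ge2$. ∎

### 3.3 An inequality for polynomials with real zeros

**Lemma 3.4.** *Let $R$ have only real zeros, none in $[-\nu,\nu]$. Let $|\lambda|<\nu$ and $\eta>0$, and put*
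$$s\equiv\frac{\nu+\lambda}{2\nu},\qquad\Lambda\equiv\frac{\eta(\eta+|\lambda|)}{\nu^2-\lambda^2}.$$
*Then*
$$\log\Big|\frac{R(\lambda+\mathrm i\eta)}{R(\lambda)}\Big|\le\Lambda\Big(s\log\Big|\frac{R(\lambda)}{R(\nu)}\Big|+(1-s)\log\Big|\frac{R(\lambda)}{R(-\nu)}\Big|\Big).$$

*Proof.* Both sides are additive over the factors of $R$, so let $R=t-y$. Put $a=\nu+\lambda$, $b=\nu-\lambda$ and $u=1/(y-\lambda)\in(-1/a,1/b)$. The claim is $G(u)\le\Lambda D(u)$, where
$$G(u)=\tfrac12\log(1+\eta^2u^2),\qquad D(u)=-s\log(1-bu)-(1-s)\log(1+au).$$
Both functions vanish at zero. Their derivatives
$$G'(u)=\frac{\eta^2u}{1+\eta^2u^2},\qquad D'(u)=\frac{ab\,u}{(1-bu)(1+au)}$$
have the sign of $u$. Moreover,
$$(1-bu)(1+au)\le1+2|\lambda u|\le(1+|\lambda|/\eta)(1+\eta^2u^2).$$
Thus $|G'|\le\Lambda|D'|$, and we integrate from $0$ to $u$. ∎

### 3.4 The combined estimate

**Proposition 3.1.** *Let $\lambda=\lambda_i$ satisfy $|\lambda|<\nu_j$ and $q_j(\lambda)\ne0$. Let $\gamma$ be admissible at $z=\lambda+\mathrm i\eta$, where $\eta>0$. Then*
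$$j\log\frac1\gamma\le\Big(1+\frac{\eta(\eta+|\lambda|)}{\nu_j^2-\lambda^2}\Big)\log\frac{4^k}{c_i\,|q_j(\lambda)|\,(\nu_j-|\lambda|)}.\tag{5}$$

*Proof.* We drop the index $j$, take $s$ and $\Lambda$ from Lemma 3.4, and put
$$E\equiv\frac{(2\nu)^{k-1}}{c_i|q(\lambda)|}.$$

The polynomial $\ell(t)=(t+\nu)q(t)/(2\nu q(\nu))$ equals one at $\theta_k$ and vanishes at the other nodes. By Lemma 3.1 and (3),
$$R(\nu)^2\ge a_k=\mu_j(\ell^2)\ge c_i^2R(\lambda)^2\ell(\lambda)^2.$$
Since $|q(\nu)|\le(2\nu)^{k-1}$, we obtain $|R(\lambda)/R(\nu)|\le E/s$. In the same way, $|R(\lambda)/R(-\nu)|\le E/(1-s)$. Lemma 3.4 and the inequality $s^s(1-s)^{1-s}\ge\frac12$ now give
$$\log|R(z)/R(\lambda)|\le\Lambda\log(2E).$$

Next, keep only the component along $x_i$ in Lemma 3.2. This yields
$$\gamma^{-j}\le\frac1{c_i}\Big|\frac{\pi(z)}{\pi(\lambda)}\Big|\,\Big|\frac{R(z)}{R(\lambda)}\Big|.$$
We have $|\pi(\lambda)|\ge\nu(\nu-|\lambda|)|q(\lambda)|$. Because $\Lambda\ge\eta^2/\nu^2$, we also have
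$$|\pi(z)|\le(4\nu^2+\eta^2)^{(k+1)/2}\le(2\nu)^{k+1}e^{(k+1)\Lambda/8}.$$
Together these estimates give
$$j\log\frac1\gamma\le\log\frac{4\nu E}{\nu-|\lambda|}+\Lambda\log\big(2e^{(k+1)/8}E\big).$$
Since $\nu\le1$ and $e^{(k+1)/8}\le2^k$, each logarithm on the right is at most the one on the right of (5). ∎

## 4 A priori error estimation

### 4.1 A bound for the number of cycles

The starting vector enters through the quantity
$$\Gamma\equiv\sum_{i=1}^k\frac1{c_i\prod_{l\le k,\ l\ne i}|\lambda_i-\lambda_l|}.$$
It involves only the wanted eigenpairs. For $k=1$ it equals $1/c_1$.

**Theorem 4.1.** *Let $k\ge1$, $p\ge2$ and $\delta>0$. If $\nu_j\ge d_k+\delta$, then*
$$(p-1)\,j\le\frac{24}{\delta}\Big(1+\frac8{(p-1)(d_k+\delta)}\Big)\log\frac{4^k\Gamma}{\delta}.$$

*Proof.* Since $q_j$ is monic of degree $k-1$, its divided difference at $\lambda_1,\dots,\lambda_k$ equals one. Hence $c_i|q_j(\lambda_i)|\ge1/\Gamma$ for some $i\le k$.

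Apply Proposition 3.1 to this eigenvalue, with $\eta=\max\{\delta,8/(p-1)\}$ and with $\gamma$ from Lemma 3.3. We have $\nu_j^2-\lambda_i^2\ge\delta(d_k+\delta)$ and $\eta\ge\delta$. Therefore
$$\frac{(p-1)\eta\,j}{12}\le\frac{2\eta(\eta+d_k)}{\delta(d_k+\delta)}\log\frac{4^k\Gamma}\delta.$$
Cancel $\eta$ and use $\eta\le\delta+8/(p-1)$. ∎

### 4.2 Restarting with a single refined Ritz vector

For $k=1$ we can also use the fact that $(-d_1,d_1)$ contains no eigenvalue. This improves the bound when $\delta\ll d_1$.

**Theorem 4.2.** *Let $k=1$, $p\ge2$, $\delta>0$ and $\Delta\equiv\delta(d_1+\delta)$. There is an absolute constant $C$ such that $\nu_j\ge d_1+\delta$ implies*
$$p\,j\le C\Big(\frac1{\sqrt\Delta}+\frac1{p\Delta}\Big)\log\frac4{c_1\delta}.$$

*Proof.* Write $d=d_1$. Replacing $A$ by $-A$ if necessary, we may assume that $\lambda_1=d$. Let $C_0$ be a large absolute constant.

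If $\delta>d$, then $1/\delta\le\sqrt{2/\Delta}$. If $\delta\le d<C_0/p$, then $1/\delta\le2C_0/(p\Delta)$. In both cases Theorem 4.1 suffices. In the remaining case,
$$\eta\equiv\max\{\delta,\ C_0^2/(p^2d)\}\le d.$$

Put $z=d+\mathrm i\eta$ and $X(t)=1-2(t^2-d^2)$. The map $X$ sends the spectrum into $[-1,1]$. Write $X(z)=\cos(\varphi+\mathrm i\tau)$ with $\tau>0$ and $0<\varphi<\pi$. Then
$$\cos\varphi\cosh\tau=1+2\eta^2,\qquad\sin\varphi\sinh\tau=4\eta d,\qquad\cosh\tau-\cos\varphi=|1-X(z)|\le2\sqrt5\,\eta d.$$
The first relation gives $\varphi<\pi/2$. The third gives $\tau\le3\sqrt{\eta d}$ and $\sin\varphi\le3\sqrt{\eta d}$. The second then shows that both $\tau$ and $\varphi$ are at least an absolute multiple of $\sqrt{\eta d}$.

Let $r=\lfloor p/2\rfloor$ and $l=\lfloor\pi/(2\varphi)\rfloor$, so that $\pi/4\le l\varphi\le\pi/2$. Since $p\sqrt{\eta d}\ge C_0$, a large $C_0$ ensures that $r\ge2l$ and that $r\tau$ is large. For $n\in\{r-l,r\}$,
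$$T_n(X(z))=\tfrac12e^{n\tau}\big(e^{-\mathrm in\varphi}+e^{-2n\tau}e^{\mathrm in\varphi}\big).$$
These two numbers have modulus at least $\sinh(r\tau/2)$, and the angle between them lies in $[\pi/6,5\pi/6]$. Taking real combinations of the two polynomials shows that $4/\sinh(r\tau/2)$ is admissible at $z$. So is the larger number $e^{-r\tau/4}$.

The first factor on the right of (5) is at most $3\eta/\delta$. Hence
$$p\,j\sqrt{\eta d}\le C'\,\frac\eta\delta\,\log\frac4{c_1\delta}$$
with $C'$ absolute. Insert the value of $\eta$ and use $\Delta\le2d\delta$. ∎

### 4.3 Convergence of the retained spaces

Let $\mathcal X\equiv\operatorname{span}\{x_i:d_i\le d_k\}$. Its dimension is $k$, unless $d_k=d_{k+1}$, in which case it is $k+1$. Part (b) of the next theorem is a local estimate of a type due to Knyazev [10]. Theorem 4.1 guarantees that the process reaches the region where it applies, provided that $d_k<d_{k+1}$.

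**Theorem 4.3.** *Let $k\ge1$ and $p\ge2$, and suppose that the process does not stop.*

*(a) We have $\nu_j\to d_k$, and every limit point of the spaces $\mathcal U_j$ is contained in $\mathcal X$. In particular, $\mathcal U_j\to\operatorname{span}(x_1,\dots,x_k)$ if $d_k<d_{k+1}$.*

*(b) If $\nu_j<d_{k+1}$, then*
$$\frac{\nu_{j+1}^2-d_k^2}{d_{k+1}^2-\nu_{j+1}^2}\le\frac1{T^2}\,\frac{\nu_j^2-d_k^2}{d_{k+1}^2-\nu_j^2},\qquad T\equiv T_{\lfloor p/2\rfloor}\Big(1+2\,\frac{d_{k+1}^2-d_k^2}{1-d_{k+1}^2}\Big).$$

*(c) If $\lambda_k$ is the only eigenvalue of modulus $d_k$, then the largest angle between $\mathcal U_j$ and $\mathcal X$ tends to zero at least geometrically.*

*Proof.* (a) Theorem 4.1 gives $\nu_j\to d_k$. If $d_i<d_k$, then (5) and Lemma 3.3 with $\eta=8$ show that
$$q_j(\lambda_i)\to0\quad\text{geometrically}.\tag{6}$$

Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials of the nodes. By (3), the vectors $e_i\equiv\ell_i(A)v_j/\sqrt{a_i}$ are orthonormal. For some unit vector $\zeta\in\mathbb R^{k+1}$ we have
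$$\mathcal U_j=\Big\{\sum_iy_ie_i:\ \zeta^Ty=0\Big\},\qquad A\sum_iy_ie_i=\sum_i\theta_iy_ie_i\quad\text{if }\zeta^Ty=0.$$
Pass to a subsequence along which $\zeta$, the $e_i$ and the $\theta_i$ converge, and use the same symbols for the limits. The displayed relations hold for the limit space $\mathcal U$. All $\theta_i$ lie in $[-d_k,d_k]$. By (6), every eigenvalue in $(-d_k,d_k)$ is one of them.

If $\zeta_i=0$, then $e_i$ is an eigenvector for $\theta_i$, so $e_i\in\mathcal X$. Let $i<i'$ be consecutive among the remaining indices, and put $u=\zeta_{i'}e_i-\zeta_ie_{i'}\in\mathcal U$. Then
$$u^T(A-\theta_iI)(A-\theta_{i'}I)u=0.\tag{7}$$
An eigenvalue in $(\theta_i,\theta_{i'})$ equals some $\theta_l$ with $i<l<i'$. Its eigenvector is $e_l$, which is orthogonal to $u$. So all terms in the eigenvector expansion of (7) are nonnegative, and each of them vanishes. Hence $u\in\mathcal X$. The vectors of these two kinds span $\mathcal U$.

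(b) There are at least $m+1\ge k+3$ distinct eigenvalues, so $d_{k+1}<1$. The case $\nu_j=d_k$ is trivial. Otherwise define $\beta\in(d_k^2,\nu_j^2)$ as the value of $\nu_{j+1}^2$ that would give equality in the claim.

A scaled Chebyshev polynomial $P\in\mathcal P_{\lfloor p/2\rfloor}$ satisfies $P\ge1$ on $[0,d_k^2]$ and $|P|\le1/T$ on $[d_{k+1}^2,1]$. On both intervals,
$$(s-\beta)P(s)^2\le\frac{\beta-d_k^2}{\nu_j^2-d_k^2}\,(s-\nu_j^2).$$
Indeed, $(s-\beta)/(s-\nu_j^2)$ is positive and decreasing on each interval, so it suffices to compare at $d_k^2$ and $d_{k+1}^2$.

By Lemma 2.3, it follows that $\|Aw\|^2\le\beta\|w\|^2$ for $w\in P(A^2)\mathcal U_j\subset\mathcal V_{j+1}$. This space has dimension $k$, because every nonzero vector of $\mathcal U_j$ has a component in $\mathcal X$. Hence $\nu_{j+1}^2\le\beta$.

(c) For $k=1$, combine (a) and (b) with $\sin^2\angle(v_j,x_1)\le(\nu_j^2-d_1^2)/(d_2^2-d_1^2)$.

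For $k\ge2$ we may assume that $\lambda_k=d_k>0$. By (6) and (b), the values $\theta_1,\dots,\theta_k$ converge geometrically to $\lambda_1,\dots,\lambda_k$, taken in increasing order. For large $j$ the matrices $M_j=(A+\nu_jI)^{-1}$ have uniformly bounded condition numbers. Their $k$ largest eigenvalues belong to $\mathcal X$ and are uniformly separated from the others.

The Ritz values of $M_j$ on $(A+\nu_jI)\mathcal U_j$ are $1/(\theta_i+\nu_j)$, $1\le i\le k$. The sum of the $k$ largest eigenvalues exceeds the sum of these Ritz values by at least the separation times the sum of the squared sines of the principal angles. So $(A+\nu_jI)\mathcal U_j$ tends to $\mathcal X$ geometrically. Multiplication by $M_j$ gives the same for $\mathcal U_j$. ∎

### 4.4 Discussion

Theorems 4.1 and 4.2 hold from the first cycle on, however many eigenvalues lie in the initial interval. They require no lower bound on $d_1$. A target that coincides with an eigenvalue, which is the delicate case for harmonic Rayleigh–Ritz [15, Section 5], therefore causes no difficulty.

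The term $\Delta^{-1/2}$ in Theorem 4.2 is of the same order as in the usual Chebyshev bound for unrestarted Lanczos applied to $A^2$. The term $1/(p\Delta)$ is the price of restarting, and it ceases to dominate when $p\ge\Delta^{-1/2}$. We show next that it cannot be removed.

## 5 Sharpness, and a comparison with harmonic restarts

### 5.1 Restarting on a hyperplane

Both of our examples use Krylov spaces of codimension one. The iteration is then explicit and almost two-periodic, much as in Forsythe's analysis of the optimum gradient method [3].

Let $B$ be diagonal with distinct entries $t_*,t_0,\dots,t_r$. Put $\hat\chi(t)=\prod_{i=0}^r(t-t_i)$ and $\chi=(t-t_*)\hat\chi$. If $u$ has no zero entry, then
$$\mathcal K_{r+1}(B,u)=\zeta^\perp,\qquad\zeta_i=\frac1{\chi'(t_i)u_i}.$$

Let $\psi(t)=1$ for Rayleigh–Ritz. Let $\psi(t)=t$ for harmonic Rayleigh–Ritz with shift zero, in which case we assume that $B$ is nonsingular. Every solution $\theta$ of
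$$\frac{\zeta_*^2}{\psi(t_*)(t_*-\theta)}+S(\theta,\zeta)=0,\qquad S(\theta,\zeta)\equiv\sum_{i=0}^r\frac{\zeta_i^2}{\psi(t_i)(t_i-\theta)},\tag{8}$$
is a (harmonic) Ritz value. Its vector has entries $\zeta_i/(\psi(t_i)(t_i-\theta))$. A restart with this vector gives the new normal
$$\zeta_i'=\frac{\psi(t_i)(t_i-\theta)}{\chi'(t_i)\,\zeta_i}\qquad(i=*,0,\dots,r).\tag{9}$$

Let $L_0,\dots,L_r$ be the Lagrange polynomials of $t_0,\dots,t_r$, and define
$$\bar\zeta_i\equiv\Big|\frac{\psi(t_i)}{\hat\chi'(t_i)}\Big|^{1/2},\qquad e(\zeta)\equiv\max_{0\le i\le r}\Big|\log\frac{|\zeta_i|}{\bar\zeta_i}\Big|,\qquad\kappa\equiv\sum_{i=0}^r\operatorname{sign}\big(\psi(t_i)(t_i-t_*)\big)\,|L_i(t_*)|.$$

**Lemma 5.1.** *Suppose that $|\kappa|\notin\{0,1\}$, and let $\varepsilon>0$ be sufficiently small. Start with $e(\zeta)<\varepsilon/2$ and $0<|\zeta_*|<\varepsilon$, and always restart with the solution of (8) nearest to $t_*$. As long as $|\zeta_*|\le\varepsilon$, we have $e(\zeta)\le\varepsilon$ and*
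$$\theta-t_*=O(\zeta_*^2),\qquad|\zeta_*'|=\big(|\kappa|^{-1}+O(\varepsilon)\big)|\zeta_*|.$$
*The sign of $\theta-t_*$ is that of $\psi(t_*)\kappa$. The implied constants depend only on $B$.*

*Proof.* We have $S(t_*,\bar\zeta)=\kappa/|\hat\chi(t_*)|\ne0$. Suppose that $e(\zeta)\le\varepsilon$ and $|\zeta_*|\le\varepsilon$. By the implicit function theorem, (8) has a unique solution near $t_*$, and it satisfies $\theta-t_*=\zeta_*^2/(\psi(t_*)S)$. Formula (9) then gives
$$\zeta_*'=-\frac{\zeta_*}{\hat\chi(t_*)S},\qquad|\zeta_i\zeta_i'|=\bar\zeta_i^2\,\frac{t_i-\theta}{t_i-t_*}\quad(0\le i\le r).$$
This proves the stated estimates for one step, and shows that $e(\zeta')\le e(\zeta)+O(\zeta_*^2)$.

Since $|\kappa|\ne1$, the numbers $|\zeta_*|$ increase or decrease geometrically. The sum of their squares over the steps considered is therefore $O(\varepsilon^2)$. By induction, $e(\zeta)\le\varepsilon/2+O(\varepsilon^2)\le\varepsilon$. ∎

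### 5.2 The order of the bound

**Proposition 5.1.** *Let $k=1$ and let $p$ be even. Let $0\le d\le\frac12$ and $\delta>0$ satisfy $p^2\Delta\le\frac1{16}$, where $\Delta=\delta(d+\delta)$. There is a matrix with $\|A\|=1$ and $d_1=d$, and there are starting vectors with arbitrarily small $c_1>0$, such that*
$$\nu_j\ge d+\delta\qquad\text{for all}\quad j\le\frac{\log(1/c_1)}{15\,p^2\Delta}.$$

*Proof.* Put $r=p/2$, $t_*=(d+2\delta)^2$ and $t_i=d^2+(1-d^2)\sin^2(i\pi/p)$. The number
$$\vartheta\equiv p\arcsin\sqrt{4\Delta/(1-d^2)}$$
satisfies $\vartheta^2\le\frac{4\pi^2}3p^2\Delta<1$. In particular, $t_0<t_*<t_1$.

Let $A$ have the distinct eigenvalues among $\pm\sqrt{t_*}$ and $\pm\sqrt{t_i}$. Take a starting vector with equal components for opposite eigenvalues. For any vector $v$ with this symmetry,
$$\mathcal K_{p+1}(A,v)=\mathcal K_{r+1}(A^2,v)\oplus A\,\mathcal K_r(A^2,v),$$
and the two summands are orthogonal and $A^2$-orthogonal. Since $\|A^2y\|/\|Ay\|\ge\|Ay\|/\|y\|$, the refined Ritz vector lies in the first summand. The symmetry is thus preserved. The process is the iteration of Section 5.1 with $\psi=1$, where $B$ is the restriction of $A^2$ to the symmetric vectors and $\nu_j^2$ is the smallest Ritz value.

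We have $L_0(t_*)>0$ and $\operatorname{sign}L_i(t_*)=(-1)^{i-1}$ for $i\ge1$. The polynomial $T_r(1-2(t-d^2)/(1-d^2))$ equals $(-1)^i$ at $t_i$. Hence
$$\kappa=-\sum_i(-1)^iL_i(t_*)=-\cos\vartheta\in(-1,0).$$
The solution in Lemma 5.1 therefore lies in $(t_0,t_*)$, and by interlacing it is the smallest Ritz value.

For small $\varepsilon$ we conclude that $\nu_j\ge d+\delta$ as long as $|\zeta_*|\le\varepsilon$. In each such cycle, $\log|\zeta_*|$ grows by at most $-\log\cos\vartheta+O(\varepsilon)\le14p^2\Delta$. The initial $|\zeta_*|$ is comparable to $c_1$, with constants that depend only on $A$. The claim follows when it is small enough. ∎

### 5.3 The selection of a harmonic Ritz vector

Now suppose that the target itself is used as the harmonic shift, and that each cycle restarts with one harmonic Ritz vector from $\mathcal K_{p+1}(A,v)$. *Harmonic selection* takes the pair $(\tilde\theta,\tilde u)$ with the smallest $|\tilde\theta|$. *Product selection*, proposed in [15, Section 7], takes the pair with the smallest $\|A\tilde u\|/\|\tilde u\|$. Scaling is irrelevant here, so we drop the condition $\|A\|\le1$.

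**Theorem 5.1.** *Let $p\ge2$, $0<d<1$ and*
$$A=\operatorname{diag}\big(1,\,-d,\,4/d,\,M,\,2M,\dots,(p-1)M\big).$$
*If $M$ is sufficiently large, there is a nonempty open set of starting vectors, all without zero entries, from which both selection rules converge in direction to the eigenvector for $1$. From the same vectors, refined restarts with $k=1$ find the nearest eigenvalue $-d$.*

*Proof.* Use Section 5.1 with $B=A$, $r=p$, $\psi(t)=t$ and $t_*=1$. Write $b=4/d$. All signs in the definition of $\kappa$ are positive. The numbers $L_i(1)$ sum to one, and some are negative because $p\ge2$. So $\kappa>1$.

By Lemma 5.1, $\zeta_*\to0$ while $e(\zeta)\le\varepsilon$, provided that the harmonic Ritz value near $1$ is always selected. The restart vectors then converge in direction to the eigenvector $x_*$ for $1$. The conditions on the initial $\zeta$ describe an open set of starting vectors.

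It remains to check the selection. The pairs $(1/\tilde\theta,\tilde u)$ are the eigenpairs of a symmetric definite pencil that depends continuously on $\zeta$, and the signs of the $\zeta_i$ are immaterial. It therefore suffices to show that both rules strictly prefer $(1,x_*)$ when $\zeta_*=0$ and $\zeta_i=\bar\zeta_i$.

In that case the other harmonic Ritz pairs are those of $\bar\zeta^\perp$ within $x_*^\perp$. On $x_*^\perp$ the matrix has no eigenvalue in $(-d,b)$, so there is no harmonic Ritz value in that interval. The value $-d$ does not occur either, since no $\bar\zeta_i$ vanishes. For $-b\le\theta<-d$,
$$S(\theta,\bar\zeta)\le-\frac1{|\hat\chi'(-d)|\,(b-d)}+\frac1{|\hat\chi'(b)|\,(b+d)}+O(M^{-p-1}).$$
Both $|\hat\chi'(-d)|$ and $|\hat\chi'(b)|$ equal $(b+d)(p-1)!\,M^{p-1}(1+O(1/M))$. Hence $S<0$ on this interval for large $M$. All other harmonic Ritz values thus satisfy $|\tilde\theta|\ge b>1$, with $\tilde\theta=\infty$ allowed. This settles harmonic selection.

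For a corresponding unit vector $\tilde u$ we have $\tilde u^TA\tilde u=\|A\tilde u\|^2/\tilde\theta$. Therefore
$$0\le\tilde u^T(A+dI)(A-bI)\tilde u=\|A\tilde u\|^2\Big(1-\frac{b-d}{\tilde\theta}\Big)-4\le2\|A\tilde u\|^2-4.$$
So $\|A\tilde u\|\ge\sqrt2>\|Ax_*\|$, which settles product selection. The last claim is Theorem 4.3, or exact termination. ∎

### 5.4 Discussion

Since $d$ is arbitrary in Theorem 5.1, the eigenvalue that is found can be farther from the target than the nearest one by any prescribed factor. Refined restarts also retain harmonic Ritz vectors, but they relocate the shift so that the Lehmann interval stays centered at the target. The wanted eigenvalues then lie in every interval, and the estimates of Section 3 apply to them. In Theorem 5.1 the intervals $[0,\tilde\theta]$ never contain $-d$.

Our proofs depend on the Krylov structure and on the nesting of the intervals. They do not cover preconditioned expansions or non-normal matrices. Nor do they cover the variants in [6, 7] that replace $\xi$ by a new Ritz value in each cycle.

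## References

[1] K. Aishima, Global convergence of the restarted Lanczos and Jacobi–Davidson methods for symmetric eigenvalue problems, *Numer. Math.* 131 (2015).

[2] K. Aishima, Convergence proof of the harmonic Ritz pairs of iterative projection methods with restart strategies for symmetric eigenvalue problems, *Japan J. Indust. Appl. Math.* 37 (2020).

[3] G. E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, *Numer. Math.* 11 (1968).

[4] G. Freud, *Orthogonal Polynomials*, Pergamon Press, 1971.

[5] A. Frommer, S. Güttel and M. Schweitzer, Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices, *SIAM J. Matrix Anal. Appl.* 35 (2014).

[6] Z. Jia, Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems, *Linear Algebra Appl.* 259 (1997).

[7] Z. Jia, Polynomial characterizations of the approximate eigenvectors by the refined Arnoldi method and an implicitly restarted refined Arnoldi algorithm, *Linear Algebra Appl.* 287 (1999).

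[8] Z. Jia, The convergence of harmonic Ritz values, harmonic Ritz vectors and refined harmonic Ritz vectors, *Math. Comp.* 74 (2005).

[9] Z. Jia and G. W. Stewart, An analysis of the Rayleigh–Ritz method for approximating eigenspaces, *Math. Comp.* 70 (2001).

[10] A. V. Knyazev, Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem, *Soviet J. Numer. Anal. Math. Modelling* 2 (1987).

[11] N. J. Lehmann, Optimale Eigenwerteinschließungen, *Numer. Math.* 5 (1963).

[12] R. B. Morgan, Computing interior eigenvalues of large matrices, *Linear Algebra Appl.* 154–156 (1991).

[13] C. C. Paige, B. N. Parlett and H. A. van der Vorst, Approximate solutions and eigenvalue bounds from Krylov subspaces, *Numer. Linear Algebra Appl.* 2 (1995).

[14] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, 1998.

[15] G. L. G. Sleijpen and J. van den Eshof, On the use of harmonic Ritz pairs in approximating internal eigenpairs, *Linear Algebra Appl.* 358 (2003).

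[16] D. C. Sorensen, Implicit application of polynomial filters in a $k$-step Arnoldi method, *SIAM J. Matrix Anal. Appl.* 13 (1992).

[17] E. Vecharynski, A generalization of Saad's bound on harmonic Ritz vectors of Hermitian matrices, arXiv:1512.01584.

[18] G. Wu, On the convergence of harmonic Ritz vectors and harmonic Ritz values, arXiv:1603.01785.
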